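\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}

\title{Inverse of the em map based on partial minimization\\ and its application to the reverse em-problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reverse em-algorithm maximizes the divergence from an exponential family over a mixture family by iterating the inverse of the em map. Hayashi (arXiv:2403.09252, Theorem 4) stated the existence of this inverse, together with a formula for it, when the Bregman projections exist and the mixture family is also an exponential family. Under the same assumptions, we give a short proof of the formula at every point where it is defined. The proof minimizes the potential along the fibers of the $e$-projection and differentiates once. Two-dimensional examples show that the formula need not be defined everywhere, so the existence claim is false without a further assumption. We prove existence under the condition that Hayashi imposes for convergence, provided that the parameter space is all of $\R^d$ or that the supremum to be computed is finite. This includes the three capacity problems to which he applies the theorem.
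\end{abstract}

\section{Introduction}

The em-algorithm \cite{Amari} decreases the divergence between a mixture family $\M$ and an exponential family $\E$ by projecting onto each in turn. One round defines a map $T:\M\to\M$, which we call the em map. Toyota \cite{Toyota} observed that the capacity of a classical channel is the largest divergence from a point of a suitable $\M$ to a suitable $\E$, and that iterating $T^{-1}$ would compute it. He left open whether $T^{-1}$ exists and how to evaluate it; see also the survey \cite{HAM}.

Hayashi \cite{Hayashi} treated these questions for a general Bregman divergence under the name of the reverse em-problem. His main theorem \cite[Theorem 4]{Hayashi} assumes that the projections exist (his standing Condition (B1)) and that $\M$ is also an exponential family (Condition (B3)). It asserts that $T$ is bijective, expresses $T^{-1}$ by Legendre transforms, and reduces its evaluation to a convex minimization. His proof, the only one we know, follows both projections through the natural and mixture parameters of both families. It uses two characterizations of projections from an earlier paper, transformation rules for the Legendre transform, and two further lemmas, one of which is an equivalence of five conditions \cite[Lemmas 3, 4, 10, 11, Appendices C, D]{Hayashi}.

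This paper replaces that chain by one observation. In the natural parameter, the $e$-projection onto $\M$ only forgets some coordinates. Let $\Psi$ be the minimum of the potential over the forgotten coordinates within $\E$, and let $\Phi$ be the potential of $\M$. Then $Tx$ minimizes $\Psi-\langle\nabla\Phi(x),\cdot\rangle$. Apart from a degenerate case in which no inverse exists, it follows that
\[
\nabla\Psi(Tx)=\nabla\Phi(x).
\]
Solved for $x$, this is Hayashi's formula. Theorem \ref{T1} proves both parts of his theorem in this way, under (B1) and (B3) alone, at every point where his expressions are defined.

The remaining assertion, that they are defined on all of $\M$, is false under these two conditions, as Section \ref{S-ex} shows. We therefore prove it in a corrected form. Theorem \ref{T2} adds Hayashi's own convergence condition (B2) and determines the image of $T$. Under (B1)--(B3), the map is bijective when the parameter space is $\R^d$ or the reverse em-problem has a finite value. The classical, wiretap and classical-quantum models of \cite{Hayashi} all fall under the first case. His non-iterative formula also follows in a few lines. No result of \cite{Hayashi} is used in the proofs of these theorems.

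The ingredients have precedents. Toyota \cite{Toyota} already described the fibers of the $e$-projection for a classical channel. The partial minimum $\Psi$ occurs in \cite[Eq.~(10), Theorem 6]{Hayashi}, where it serves to evaluate the inverse after the main theorem; here it is the starting point. Our description makes $T$ a Bregman proximal map, and the displayed equation is the usual optimality condition for such maps \cite{Eckstein,BBC}. Proximal and mirror descent interpretations are known for the Arimoto--Blahut algorithm \cite{Matz,HSF} and for the EM algorithm \cite{KKS}. We differentiate $\Psi$ by the envelope argument of \cite{BS}, and we obtain existence by the classical open-and-closed argument for global inverses.

Section \ref{S2} fixes the notation. Section \ref{S3} states the two theorems and gives the counterexamples and the non-iterative formula. Section \ref{S4} specializes to a classical channel. The theorems are proven in Appendices \ref{A1} and \ref{A2}. Appendix \ref{A3} is needed only for Theorem \ref{T2}, and only when the parameter space is not $\R^d$.

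\section{Bregman divergence system}\label{S2}

Let $\Theta\subset\R^d$ be open and convex, and let $F:\Theta\to\R$ be smooth and strictly convex. Gradients are row vectors. The Bregman divergence is
\begin{equation}
D(\theta\|\theta'):=F(\theta')-F(\theta)-\langle\nabla F(\theta),\theta'-\theta\rangle .
\end{equation}
The Legendre transform of a function $H$ is $H^*(\eta):=\sup_z\{\langle\eta,z\rangle-H(z)\}$, where $z$ runs over the domain of $H$.

An \emph{exponential subfamily} is a set $(\theta_0+L)\cap\Theta$ with $\theta_0\in\Theta$ and a linear subspace $L$. The \emph{$m$-projection} of $\theta$ onto it is the minimizer of $D(\theta\|\cdot)$ on it. By strict convexity, this is the unique point $\theta'$ of the subfamily, if there is one, such that
\begin{equation}\label{orth}
\nabla F(\theta')-\nabla F(\theta)\perp L .
\end{equation}
A \emph{mixture subfamily} is defined by affine constraints on $\nabla F$. The \emph{$e$-projection} of $\theta$ onto it is the minimizer of $D(\cdot\|\theta)$ on it. Our first condition is the following.
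\begin{description}
\item[(B1)] Every point of $\Theta$ has an $m$-projection onto every exponential subfamily.
\end{description}
In \cite{Hayashi}, (B1) is phrased as two conditions (M4) and (E4). Each is equivalent to the above: in linear coordinates $(p,q)$ with $L=\{p=0\}$, all three say that the pairs $(p,\partial_qF(p,q))$ form a product set.

We recall two elementary facts about a differentiable strictly convex function on an open convex set.
\begin{description}
\item[(C1)] Its gradient is a homeomorphism onto an open set.
\item[(C2)] If it has a minimizer, its sublevel sets are bounded.
\end{description}
For (C1), the gradient is continuous \cite[Theorem 25.5]{Rock} and injective. It is an open map because a strict minimum at the center of a small ball stays inside the ball under a small linear perturbation. For (C2), the function exceeds its minimum by a positive constant on a small sphere, and so grows at least linearly outside it. Applied to $D(\theta\|\cdot)$, (C2) shows that (B1) holds when $\Theta=\R^d$, and also when $F\to\infty$ at the boundary of $\Theta$.

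\section{Reverse em-problem}\label{S3}

\subsection{General formulation}

Let $\M$ be a $k$-dimensional mixture subfamily, and let $\E$ be the exponential subfamily generated by linearly independent vectors $v_1,\dots,v_l$ at $\theta_0$, where $k\le l$. We exclude the trivial cases $k=0$ and $k=d$. Written in the basis that it provides, the structural condition of \cite{Hayashi} reads as follows.
\begin{description}
\item[(B3)] There are linear coordinates $\theta=(x,y)\in\R^k\times\R^{d-k}$ and a vector $y_0$ such that
\[
\M=\{\theta\in\Theta\mid\partial_yF(\theta)=0\}=\{\theta\in\Theta\mid y=y_0\}.
\]
\end{description}
We put $\pi(x,y):=x$ and $m_x:=(x,y_0)$, and identify $\M$ with the open convex set $X:=\{x\mid m_x\in\Theta\}$. Its potential is $\Phi(x):=F(m_x)$, and we abbreviate $D(m_x\|m_z)$ to $D(x\|z)$. Let $Px$ be the $m$-projection of $m_x$ onto $\E$, and let $Tx\in X$ be the $e$-projection of $Px$ onto $\M$. The reverse em-problem asks for
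\begin{equation}
C_{\sup}:=\sup_{x\in X}f(x),\qquad f(x):=D(m_x\|Px).
\end{equation}
Our tool is the partial minimum
\begin{equation}\label{Psi}
\Psi(z):=\min\{F(\theta)\mid\theta\in\E,\ \pi\theta=z\},\qquad z\in Z:=\pi(\E).
\end{equation}

\begin{lemma}\label{L1}
Assume (B1) and (B3). The $e$-projection of $\theta\in\Theta$ onto $\M$ is $m_{\pi\theta}$; in particular, $Z\subset X$. The minimum \eqref{Psi} is attained, $\Psi$ is strictly convex, and
\begin{equation}\label{prox}
Tx=\argmin_{z\in Z}\{\Psi(z)-\langle\nabla\Phi(x),z\rangle\},\qquad F(Px)=\Psi(Tx).
\end{equation}
\end{lemma}

\begin{proof}
Let $z=\pi\theta$. By \eqref{orth}, the $m$-projection of a point of $\M$ onto $\pi^{-1}(z)\cap\Theta$ satisfies $\partial_yF=0$, so $z\in X$. Since $\nabla F(m_x)=(\nabla\Phi(x),0)$, we have
\begin{equation}\label{id}
D(m_x\|\theta)=F(\theta)-\Phi(x)-\langle\nabla\Phi(x),z-x\rangle=D(x\|z)+F(\theta)-\Phi(z).
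\end{equation}
As a function of $x$, this is smallest exactly at $x=z$. On the fiber $\pi^{-1}(z)\cap\E$, it differs from $F(\theta)$ by a constant, so (B1) provides a minimizer in \eqref{Psi}. Taking convex combinations of such minimizers shows that $\Psi$ is strictly convex. Finally, $Px$ minimizes $F(\theta)-\langle\nabla\Phi(x),\pi\theta\rangle$ over $\E$, and minimizing first over each fiber gives \eqref{prox}.
\end{proof}

\subsection{Formula for inverse map}

Let $V_1$ be the $k\times l$ matrix with columns $\pi v_j$, and let $F_\E(s):=F(\theta_0+\sum_js^jv_j)$. We translate $x$ so that $\pi\theta_0=0$, a normalization implicit in the formulas of \cite{Hayashi}. Then, for $\eta\in\R^k$,
\begin{equation}\label{G}
G(\eta):=F_\E^*(\eta V_1)=\sup_{\theta\in\E}\{\langle\eta,\pi\theta\rangle-F(\theta)\}=\Psi^*(\eta).
\end{equation}
In \cite{Hayashi}, $\Phi$ and $G$ are written $F_\M$ and $F_\E^*\circ R[V_1]$. As there, $\nabla\Phi^*$ denotes the inverse of $\nabla\Phi$, defined on the set $\nabla\Phi(X)$ of mixture parameters. Theorem 4 of \cite{Hayashi} consists of the formula $T^{-1}=\nabla\Phi^*\circ\nabla G^*$ and the relation \eqref{argmin} below.

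\begin{theorem}\label{T1}
Assume (B1) and (B3). If $\rank V_1=k$, then $Z$ is open, $\nabla G^*$ exists exactly on $Z$, where it equals $\nabla\Psi$, and the following hold.
\begin{description}
\item[(i)] $T$ is injective. The map $\nabla\Phi^*\circ\nabla G^*$ is defined exactly on $T(X)$ and is the inverse of $T$.
\item[(ii)] For every $z\in Z$,
\begin{equation}\label{argmin}
\nabla G^*(z)=\argmin_{\eta\in\R^k}\{F_\E^*(\eta V_1)-\langle\eta,z\rangle\}.
\end{equation}
\end{description}
If $\rank V_1<k$, then $\nabla G^*$ exists nowhere, and neither $P$ nor $T$ is injective.
\end{theorem}

The proof is in Appendix \ref{A1}. In particular, under (B1) and (B3), $T$ is a bijection of $\M$ if and only if Hayashi's formula is defined on all of $\M$.

\subsection{Existence of inverse map}

The convergence analysis of \cite{Hayashi} rests on the next condition.
\begin{description}
\item[(B2)] $D(u\|x)\le D(Pu\|Px)$ for all $u,x\in X$.
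\end{description}
Put $g:=\Psi-\Phi$ on $Z$. Taking $x=z$ in \eqref{id} shows that $g\ge0$. Under (B1)--(B3), we have
\begin{equation}\label{key}
f(u)+D(u\|x)\overset{(a)}{\le}D(m_u\|Pu)+D(Pu\|Px)\overset{(b)}{=}D(m_u\|Px)\overset{(c)}{=}D(u\|Tx)+g(Tx).
\end{equation}
Here $(a)$ is (B2). The two sides of $(b)$ differ by $\langle\nabla F(Pu)-\nabla F(m_u),Px-Pu\rangle$, which vanishes by \eqref{orth}. Step $(c)$ follows from \eqref{id} and \eqref{prox}. This inequality keeps $x$ bounded while $Tx$ stays in a compact subset of $Z$, and so leads to existence.

\begin{theorem}\label{T2}
Assume (B1), (B2) and (B3). Then $\rank V_1=k$ and $T(X)=Z$. If, in addition, $\Theta=\R^d$ or $C_{\sup}<\infty$, then $Z=X$. In that case $T$ is a bijection of $\M$ with inverse $\nabla\Phi^*\circ\nabla G^*$, and \eqref{argmin} holds on all of $X$.
\end{theorem}

The proof is in Appendix \ref{A2}.

\subsection{Need for additional conditions}\label{S-ex}

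In the following examples, $d=2$, $k=l=1$ and $\M=\{y=0\}$. Condition (B3) is immediate, and (B1) holds by the last sentence of Section \ref{S2}.

\begin{example}
Let $F=(x^2+y^2)/2$ on $\R^2$ and $\E=\{x=0\}$. Then $V_1=0$, and $T$ is constant.
\end{example}

\begin{example}\label{E2}
Let $F=\log(2\cosh x)+\log(2\cosh y)$ on $\R^2$, the potential of two independent bits, and let $\E=\{x=y\}$. Then $V_1=1$ has full rank and $Z=X=\R$. However, \eqref{prox} gives $2\tanh(Tx)=\tanh x$, so no $z$ with $|\tanh z|\ge1/2$ has a preimage. Thus a rank condition cannot replace (B2).
\end{example}

\begin{example}\label{E3}
Let $F=-\log(x-y^2)$ on $\{x>y^2\}$ and $\E=\{y=1\}$. Then $X=(0,\infty)$ and $Px=(x+1,1)$, so (B2) holds with equality. The map $Tx=x+1$ misses $(0,1]$. Here $f(x)=1/x$ is unbounded. Thus the last assumption of Theorem \ref{T2} cannot be dropped.
\end{example}

\begin{remark}
In \cite[Appendix D]{Hayashi}, the existence of a preimage of $z$ is read off from the formula. This step requires that $\nabla G^*(z)$ exist, which fails in Example \ref{E3}, and that it lie in $\nabla\Phi(X)$, which fails in Example \ref{E2}. The models of \cite[Sections 5--7]{Hayashi} have $\Theta=\R^d$, and (B2) and (B3) are checked there, so Theorem \ref{T2} supplies the step for them.
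\end{remark}

\subsection{Non-iterative method}

Inequality \eqref{key} also gives the non-iterative formula \cite[Theorem 8]{Hayashi} directly, without the conversion to auxiliary em-problems. Let $\Theta=\R^d$ and write $s=(a,b)\in\R^k\times\R^{l-k}$. From Conditions (B4), (B5) and (B6+) of \cite{Hayashi}, we need only the relations
\begin{equation}\label{split}
V_1=(I,V_3),\qquad F_\E(a,b)=F_\sa(a)+F_\sbb(b),\qquad\nabla\Phi(a+c)=\nabla F_\sa(a),
\end{equation}
where $c$ is a constant vector. The last one says that $\nabla\Phi^*-\nabla F_\sa^*=c$.

\begin{corollary}
Assume $\Theta=\R^d$, (B3) and \eqref{split}. Suppose that $\bar b$ minimizes $F_\sbb$ subject to $V_3b=c$, and choose a Lagrange multiplier $\bar\eta$ with $\nabla F_\sbb(\bar b)=\bar\eta V_3$. If $\bar\eta=\nabla F_\sa(\bar a)$ for some $\bar a$, then $\bar x:=\bar a+c$ is a fixed point of $T$, and $P\bar x$ has the parameter $(\bar a,\bar b)$. If (B2) also holds, then $f(\bar x)=C_{\sup}$.
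\end{corollary}

\begin{proof}
We have $\nabla F_\E(\bar a,\bar b)=\bar\eta V_1=\nabla\Phi(\bar x)V_1$, which is the condition \eqref{orth} for $P\bar x$. Hence $T\bar x=\bar a+V_3\bar b=\bar x$. Under (B2), taking $x=\bar x$ in \eqref{key} gives $f(u)\le g(\bar x)$ for every $u$, with equality at $u=\bar x$.
\end{proof}

\section{Capacity of classical channel}\label{S4}

Let $W$ be a channel between finite sets with positive transition probabilities $W_i(j)$. The positive joint distributions form a system with $\Theta=\R^d$, in which $D$ is the Kullback--Leibler divergence. Let $\E$ consist of the product distributions, and let $\M$ consist of the distributions $(W\times q)(i,j):=q(i)W_i(j)$. The $m$-projection of $W\times q$ is $q\times Wq$, where $Wq$ is the output distribution. Thus $f$ is the mutual information and $C_{\sup}$ is the capacity.

To obtain (B3), split each function of $(i,j)$ into a function of $i$ and a function with mean zero under every $W_i$. The first part, modulo constants, is the coordinate $x$, and the second is $y$. Condition (B2) reads $D(q\|q')\le D(q\|q')+D(Wq\|Wq')$. Theorem \ref{T2} therefore shows that $T$ is bijective.

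As Toyota \cite{Toyota} computed, the fiber in $\E$ over $W\times q$ consists of the products $p_r\times r$, where $r$ is any positive output distribution and
\[
p_r(i):=\frac{q(i)e^{D(W_i\|r)}}{N(r)},\qquad N(r):=\sum_iq(i)e^{D(W_i\|r)},
\]
and $D(W\times q\|p_r\times r)=\log N(r)$. By \eqref{prox} and \eqref{id}, the $m$-projection of the preimage of $W\times q$ minimizes this divergence on the fiber. Since the $m$-projection preserves the input distribution, we obtain
\[
T^{-1}(W\times q)=W\times p_{r_*},\qquad r_*:=\argmin_rN(r).
\]

\section{Conclusion}

Under (B1) and (B3), the em map minimizes a linear perturbation of one convex function $\Psi$. Wherever Hayashi's inverse formula is defined, it is the first-order condition of this minimization. These two conditions do not make the em map bijective. It is bijective once (B2) holds and either $\Theta=\R^d$ or $C_{\sup}<\infty$. We have not revisited the convergence rates or the error analysis of \cite{Hayashi}.

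\appendix

\section{Proof of Theorem \ref{T1}}\label{A1}

Let $\rank V_1=k$, and choose a linear map $R:\R^k\to\operatorname{span}(v_1,\dots,v_l)$ with $\pi R=I$. Let $\theta$ attain $\Psi(z)$. For small $h$, the point $\theta+Rh$ lies in $\E$ and projects to $z+h$. Hence $Z$ is open, and convexity gives
\[
2F(\theta)-F(\theta-Rh)\le2\Psi(z)-\Psi(z-h)\le\Psi(z+h)\le F(\theta+Rh).
\]
Both ends equal $\Psi(z)+\nabla F(\theta)Rh+o(|h|)$, so $\Psi$ is differentiable. Now \eqref{prox} says that, for $x\in X$ and $z\in Z$,
\begin{equation}\label{foc}
Tx=z\iff\nabla\Phi(x)=\nabla\Psi(z).
\end{equation}
By \eqref{G}, we have $G(\eta)-\langle\eta,z\rangle\ge-\Psi(z)$, with equality exactly when $\eta=\nabla\Psi(z)$. Thus $G^*=\Psi$ on $Z$, which gives (ii) and turns \eqref{foc} into (i), provided that $\nabla G^*$ exists nowhere else.

To see this for any rank, let $z\notin\overline Z$ and take $\zeta$ with $\langle\zeta,z\rangle>\sigma:=\sup_Z\langle\zeta,\cdot\rangle$. By \eqref{prox}, $G$ is finite at $\eta=\nabla\Phi(x)$, and $G(\eta+t\zeta)\le G(\eta)+t\sigma$ for $t>0$. Hence $G^*(z)=\infty$. So $\nabla G^*$ can exist only in the interior of $\overline Z$, which is $Z$ if $\rank V_1=k$ and is empty otherwise.

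Finally, by \eqref{orth}, $Px$ depends only on $\nabla\Phi(x)V_1$. Since $\nabla\Phi(X)$ is open, $P$ and $T$ are not injective when $\rank V_1<k$. \qed

\section{Proof of Theorem \ref{T2}}\label{A2}

We use the following lemma. It is trivial for $\Theta=\R^d$, and Appendix \ref{A3} treats the other domains.

\begin{lemma}\label{L2}
Assume (B1) and $d\ge2$. If $\theta_n\in\Theta$ converges to $b$ and $\nabla F(\theta_n)$ is bounded, then $b\in\Theta$.
\end{lemma}

\noindent{\bf (Step 1):} We show that $T(X)=Z$. Condition (B2) makes $P$ injective, so $\rank V_1=k$ by Theorem \ref{T1}. By \eqref{foc} and (C1), $T=(\nabla\Psi)^{-1}\circ\nabla\Phi$ is continuous and has an open image. As $Z$ is connected, it suffices to show that $T(X)$ is closed in $Z$.

Let $z_n=Tx_n\to z\in Z$. Then $g(z_n)$ and $\nabla\Phi(x_n)=\nabla\Psi(z_n)$ are bounded. For a fixed $u$, \eqref{key} bounds $D(u\|x_n)$, so by (C2) a subsequence of $x_n$ converges to some $x$. Lemma \ref{L2}, applied to $m_{x_n}$, gives $x\in X$, and therefore $Tx=z$.

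If $\Theta=\R^d$, then $Z=V_1\R^l=\R^k=X$, and the proof is complete.

\medskip
\noindent{\bf (Step 2):} Let $C_{\sup}<\infty$ and $z_n=Tx_n\to z\in X$. Both terms of $D(x_n\|z_n)+g(z_n)=f(x_n)$ lie in $[0,C_{\sup}]$. For all $h$ in a small fixed ball and all large $n$, the inequality $D(x_n\|z_n+h)\ge0$ gives
\[
\langle\nabla\Phi(x_n),h\rangle\le C_{\sup}+\Phi(z_n+h)-\Phi(z_n).
\]
So $g(z_n)$ and $\nabla\Phi(x_n)$ are again bounded, and $z\in T(X)$ as in Step 1. Thus $T(X)$ is open and closed in $X$, and $Z=T(X)=X$. \qed

\section{Proof of Lemma \ref{L2}}\label{A3}

Suppose that $b\notin\Theta$, and pass to a subsequence with $\nabla F(\theta_n)\to\xi$. Monotonicity of $\nabla F$ gives $\langle\nabla F(\theta)-\xi,\theta-b\rangle\ge0$ for all $\theta\in\Theta$. Fix $\theta\in\Theta$ and put $v:=\theta-b$. The line $b+tv$ meets $\Theta$ only for $t>0$, so $\langle\nabla F-\xi,v\rangle\ge0$ on it. By (B1) and \eqref{orth}, every value of $\langle\nabla F,v\rangle$ is taken on this line. Hence
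\begin{equation}\label{cone}
\langle\nabla F(\theta')-\xi,\theta-b\rangle\ge0\qquad\text{for all }\theta,\theta'\in\Theta.
\end{equation}
Let $\Theta$ contain the closed ball of radius $r>0$ about $b+v$. For $\theta'\in\Theta$ with $|\theta'-b|\le r$, applying \eqref{cone} to this ball and then using monotonicity, we get
\[
r|\nabla F(\theta')-\xi|\le\langle\nabla F(\theta')-\xi,v\rangle\le\langle\nabla F(\theta'+v)-\xi,v\rangle .
\]
The point $\theta'+v$ lies in the ball, so $\nabla F$ is bounded within distance $r$ of $b$.

Choose $w\in\Theta$ with $|w-b|<r/2$, and let $b'$ be a point outside $\Theta$ nearest to $w$. Then $|b'-b|<r$, so \eqref{cone} also holds for $b'$ and some $\xi'$. Applying it to the open ball about $w$ of radius $|w-b'|$ gives
\[
\langle\nabla F(\theta')-\xi',w-b'\rangle\ge|\nabla F(\theta')-\xi'|\,|w-b'|\qquad\text{for all }\theta'\in\Theta .
\]
Thus $\nabla F(\Theta)$ lies on a line, which contradicts (C1) because $d\ge2$. \qed

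\end{document}
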